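\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Time Bounds for the\\ General Exact Satisfiability Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the problem G$i$XSAT, each clause comes with a number $j\le i$ and must
receive exactly $j$ true literals. For $n$ variables and $i=2,3,4$, Hoi and
Stephan obtained the running times $O(1.3674^n)$, $O(1.5687^n)$ and
$O(1.6545^n)$ in polynomial space, and $O(1.3188^n)$, $O(1.3407^n)$ and
$O(1.3536^n)$ in exponential space. We give one short, self-contained proof
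of all six bounds, with no case analysis. It shows that, for every fixed $i$
and $\varepsilon>0$, G$i$XSAT can be decided deterministically in
$O(2^{\varepsilon n})$ time and polynomial space. This stronger statement is
already known to follow from the 2026 refutations of the Exponential Time
Hypothesis. We borrow ideas from that work, but use none of its theorems and
do not need the Sparsification Lemma.
\end{abstract}

\section{Introduction}

Many variants of the Satisfiability problem prescribe how many literals of a
clause may be true. The best known is Exact Satisfiability, XSAT, where this
number is one. A long series of branching algorithms brought its running time
on $n$ variables down to $O(1.1674^n)$ \cite{H20}. If every clause may
prescribe its own number, up to a fixed bound $i$, one obtains the General
Exact Satisfiability problem G$i$XSAT. Clauses may be arbitrarily long and may
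repeat literals.

Improving on Dahll\"of \cite{D05} and on Zhou, Jiang and Yin \cite{ZJY14},
Hoi and Stephan \cite{HS21} proved the following bounds.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & G$2$XSAT & G$3$XSAT & G$4$XSAT\\
\hline
Polynomial space & $O(1.3674^n)$ & $O(1.5687^n)$ & $O(1.6545^n)$\\
Exponential space & $O(1.3188^n)$ & $O(1.3407^n)$ & $O(1.3536^n)$\\
\hline
\end{tabular}
\end{center}
The first row comes from three algorithms with 18, 10 and 12 rules, each
analysed through many subcases with numerically optimised weights. The second
row comes from a separate meet-in-the-middle algorithm.

A second proof became available after preprints of OpenAI \cite{O26} and
Anthropic \cite{A26} refuted the Exponential Time Hypothesis (ETH) in October
2026. Chen, Jiang and Zhu \cite[Theorem~5.4]{CJZ26} reduce G$i$XSAT to counting
the models of two CNF formulas of bounded width, which gives $2^{o(n)}$ time
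and polynomial space. The difficulty of this route lies in the counting
theorem that it imports. Gaspers \cite{G26} has a short proof that such
counting takes $O(2^{\varepsilon n})$ time. It combines the counting version
of the Sparsification Lemma with a normal form, a crossing lemma, a
probabilistic grouping lemma and a recursive amplification.

In this paper, we prove directly that G$i$XSAT takes $O(2^{\varepsilon n})$
time and polynomial space for every fixed $i$ and $\varepsilon>0$. The case
$\varepsilon=1/3$ gives the whole table. We label variables and clauses by
words of constant length. Once a few checksums are known, each clause can be
evaluated from variables whose labels almost agree with its own. We then
multiply out the expression for the number of solutions. Every term has a
coordinate in which few disagreements occur, and cutting along that coordinate
leaves small independent blocks.

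The underlying ideas are due to the work on ETH. Splitting a count into parts
that are each cheap along some coordinate is the strategy of \cite{A26}.
Replacing the flip of all bits of a word by flips of few bits and a correction
of low rank is from \cite{O26}. For both we rely on the account in
\cite[Section~3.1 and Remark~9]{G26}. Reading the correction as a retrieval
scheme was suggested by the title of Mazor and Pass's elementary refutation
\cite{MP26}. We have not seen its text, which may well contain the same
mechanism, and we claim no priority for it. Among older ideas,
Lemma~\ref{lem:check} is a linear index code \cite{BBJK11} built with the
polynomial method of Frankl and Wilson \cite{FW81}, the pigeonhole argument on
degrees resembles that of Croot, Lev and Pach \cite{CLP17}, and dependent
clauses are removed as by Jansen and Pieterse \cite{JP19}.

Our contribution is a short and complete argument for exact clauses. These
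clauses are linear equations, which helps twice. Gaussian elimination and
simple branching replace both the reduction to CNF and the Sparsification
Lemma. Also, the test for a solution is a product of affine functions, so one
use of the distributive law replaces the recursive amplification.

\section{Preliminaries}

\subsection{Notation and two estimates}

We write $[g]=\{1,\ldots,g\}$, and $\dist(u,v)$ for the number of coordinates
in which the words $u$ and $v$ differ. Logarithms are binary, and $H$ is the
binary entropy function. For $0<\eta\le1/2$ and every positive integer $M$,
\begin{equation}\label{eq:binom}
 \sum_{t\le\eta M}\binom Mt\le 2^{H(\eta)M}
 \qquad\text{and}\qquad
 \sum_{t\le(1-\eta)M/2}\binom Mt\le 2^Me^{-\eta^2M/2}.
\end{equation}
These are the usual entropy bound and Hoeffding's inequality \cite{Ho63} for
fair coins. As is customary, time bounds in $n$ omit the polynomial time spent
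on reading and preprocessing the input.

\subsection{Definitions}

\begin{definition}
A \emph{clause} $C$ is a multiset of literals together with a \emph{demand}
$j_C\in\{0,\ldots,i\}$. For an assignment $x$, let $s_C(x)$ be the number of
true literals of $C$, counted with multiplicity. A \emph{solution} of a
formula is an assignment with $s_C(x)=j_C$ for all its clauses. G$i$XSAT asks
whether a solution exists.
\end{definition}

For example, the clause $(y\vee y\vee\neg y')$ with demand $2$ is the linear
equation $2y+(1-y')=2$. When we assign a variable, we delete its literals and
lower each demand by the number of true literals deleted. A branch is
abandoned if a demand becomes negative.

Throughout, $n$ is the number of variables of the \emph{input}, even after
some of them have been assigned. The positive integers $k\ge i$, $B$, $D$ and
the rational number $\eta\in(0,1/2)$ are constants, chosen in
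Section~\ref{sec:alg}. We assume that $n$ is large in terms of them, as smaller
inputs can be solved by brute force.

\begin{definition}
The \emph{degree} of a variable is the number of clauses in which it occurs.
A formula is \emph{reduced} if it has at most $n$ clauses, every clause has at
most $k$ literals, and every variable has degree between $1$ and $\sqrt n$.
\end{definition}

\section{G$i$XSAT (Polynomial Space)}

We first express the number of solutions of a reduced formula through a
polynomial of small degree. The algorithm and its analysis follow.

\subsection{Labels}\label{sec:labels}

Let $g$ be the least multiple of $B$ with $g^D\ge2k\sqrt n$ and $g>0$. As $n$
is large, we have $g\ge D$ and $g^D\le3k\sqrt n$. A \emph{label} is a word in
$[g]^D$.

Given a reduced formula, pack its variables into \emph{groups}, closing a
group as soon as its degrees add up to at least $\sqrt n$. Each group has fewer
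than $2\sqrt n$ variables and meets fewer than $2\sqrt n$ clauses. There are at
most $k\sqrt n+1\le g^D$ groups, so we can name them by distinct labels.

A clause meets at most $k$ groups, so it shares a group with fewer than
$2k\sqrt n\le g^D$ other clauses. Hence we can greedily give each clause $C$ a
label $v(C)$ such that clauses meeting a common group have different labels.

For labels $u,v$, at most one clause with label $v$ meets group $u$. Let
$s_{u,v}(x)$ be the number of true literals of that clause whose variables lie
in group $u$. If there is no such group or clause, let $s_{u,v}=0$. Then
$s_{u,v}$ takes values in $\{0,\ldots,k\}$ and depends only on the variables
of group $u$, and
\begin{equation}\label{eq:clause}
 s_C(x)=\sum_{u\text{ meets }C}s_{u,v(C)}(x).
\end{equation}

\subsection{Checksums}

Think of $s_{u,v}$ as a number that is stored at $u$ and needed at $v$. We
want to recover it from numbers stored near $v$.

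\begin{example}
If the sum $s_{u,v}+s_{v,u}$ is known, then $s_{u,v}$ can be recovered from
$s_{v,u}$, which is stored at $v$ itself. This takes about one sum for every
two entries. Far fewer sums suffice if we may also look at labels close to $v$.
\end{example}

\begin{lemma}\label{lem:check}
There are $r\le6g^{2D}e^{-\eta^2D/2}$ \emph{checksums}, each a sum of at most
$2^D$ entries of the array $(s_{u,v})$, such that every $s_{u,v}$ is a fixed
rational linear combination of checksums and of entries $s_{u',v'}$ with
$\dist(u',v)\le\eta D$.
\end{lemma}

\begin{proof}
For a pair of labels $p=(u,v)$, define $w(p)\in\{0,1\}^D$ by $w_a(p)=1$ iff
$u_a>v_a$. Put $p=(u,v)$ and $p'=(u',v')$ into the same class if
$\{u_a,v_a\}=\{u'_a,v'_a\}$ for all $a\in[D]$ and $\dist(w(p),w(p'))$ is even.
Within a class, $w(p)$ determines $p$, so a class has at most $2^D$ members.
Since $g\ge D$, the number of classes is at most
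\[
 2\bigl(g(g+1)/2\bigr)^D=2(1+1/g)^Dg^{2D}2^{-D}\le6g^{2D}2^{-D}.
\]
Let $T=\lfloor(1-\eta)D/2\rfloor$. For every class $K$ and every
$A\subseteq[D]$ with $|A|\le T$, take the checksum
\[
 \sum_{p\in K}s_p\prod_{a\in A}w_a(p).
\]
The second estimate in \eqref{eq:binom} gives the bound on $r$.

Now fix $p=(u,v)\in K$ and let $q(y)=\prod_{t=1}^T(1-\frac{y}{2t})$. On
$\{0,1\}^D$, the function $w\mapsto\dist(w(p),w)$ is affine, so
$q(\dist(w(p),w))$ is a multilinear polynomial in $w$ of degree at most $T$.
Therefore
\[
 \sum_{p'\in K}q\bigl(\dist(w(p),w(p'))\bigr)\,s_{p'}
\]
is a linear combination of checksums. In this sum, $s_p$ has coefficient
$q(0)=1$. All distances are even and $q$ vanishes at $2,4,\ldots,2T$. So any
other $p'=(u',v')$ with a nonzero coefficient satisfies
\[
 \dist(w(p),w(p'))\ge2T+2>(1-\eta)D.
\]
Wherever $w_a(p)\ne w_a(p')$, the pair $(u'_a,v'_a)$ is the reverse of
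$(u_a,v_a)$, and thus $u'_a=v_a$. Hence $\dist(u',v)\le\eta D$, and solving
for $s_p$ proves the lemma.
\end{proof}

\subsection{The counting polynomial}\label{sec:poly}

In a reduced formula we have $s_C(x)\in\{0,\ldots,k\}$, so the number of
solutions is
\[
 \sum_x\ \prod_C\ \prod_{t\in\{0,\ldots,k\}\setminus\{j_C\}}
 \frac{s_C(x)-t}{j_C-t}.
\]
Call these fractions, one for each pair $(C,t)$, the \emph{factors}. There are
at most $kn$ of them. A factor $f$ inherits the label $v(f)$ of its clause.

Let $c(x)$ be the vector of checksums. Apply Lemma~\ref{lem:check} to each term
of \eqref{eq:clause}, and collect the resulting entries by their first label.
This writes every factor as
\[
 f(x)=f_0(c(x))+\sum_{u:\ \dist(u,v(f))\le\eta D}f_u(x),
\]
where $f_0$ is affine and $f_u$ depends only on the variables of group $u$.
We use indeterminates $z_1,\ldots,z_D$ to mark the coordinates in which $u$
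and $v(f)$ differ:
\begin{equation}\label{eq:P}
 P(z_1,\ldots,z_D)=\sum_x\prod_f\Biggl(f_0(c(x))+
 \sum_{u:\ \dist(u,v(f))\le\eta D}f_u(x)\prod_{a:\ u_a\ne v(f)_a}z_a\Biggr).
\end{equation}

\begin{lemma}\label{lem:degree}
The number of solutions is $P(1,\ldots,1)$. Every monomial of $P$ has degree
at most $L=\lfloor\eta kn\rfloor$ in at least one of $z_1,\ldots,z_D$.
\end{lemma}

\begin{proof}
Setting all $z_a=1$ turns each bracket back into $f(x)$. Each of the at most
$kn$ brackets has total degree at most $\eta D$. So the $D$ exponents of a
monomial add up to at most $D\eta kn$.
\end{proof}

\subsection{Algorithm}\label{sec:alg}

Fix $i\ge1$ and $\varepsilon>0$, and let $\delta=\varepsilon/5$. Choose the
constants in the following order:
\begin{itemize}
\item[(a)] a positive integer $h$ with $(h+1)^i\le2^{\delta h}$, and $k=2ih$;
\item[(b)] $B\ge6k/\delta$;
\item[(c)] $\eta$ so small that $k(H(\eta)+\eta\log B)\le\delta$;
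\item[(d)] $D$ so large that $54k^2B\log(k2^D+1)\,e^{-\eta^2D/2}\le\delta$.
\end{itemize}
The last choice is possible because the logarithm grows only linearly in $D$.

\medskip\noindent
Algorithm: G$i$XSAT\\
Input: A formula with $n$ variables.\\
Output: $1$ if some branch below accepts, and $0$ otherwise.
\begin{enumerate}
\item If the equations $s_C(x)=j_C$ have no common rational solution, reject.
Otherwise keep a maximal linearly independent set of them. While some literal
occurs more than $i$ times in a clause, make it false.
\item While some clause has more than $k$ literals, choose $h$ of its literals
on distinct variables. Branch over the assignments to these variables that
make at most $i$ of the chosen literals true.
\item Branch over all assignments to the variables of degree greater than
$\sqrt n$. Discard the variables of degree $0$.
\item Carry out the constructions of
Sections~\ref{sec:labels}--\ref{sec:poly} for the factors. For each $a\in[D]$,
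compute $P$ modulo $z_a^{L+1}$ by formula \eqref{eq:main} below.
\item Read off the coefficients of $P$ from these $D$ remainders. Accept iff
$P(1,\ldots,1)>0$.
\end{enumerate}

\subsection{Analysis of the Algorithm}

\paragraph{Lines 1 to 3.}
These lines discard only redundant equations, unused variables and assignments
that exceed a demand. So the input has a solution iff some branch has one.

Line~1 takes polynomial time. It leaves at most $n$ clauses, and each variable
contributes at most $2i$ literals to a clause. Thus the formula now has size
polynomial in $n$, and the choice in Line~2 is possible. A step of Line~2
assigns $h$ variables and has at most $(h+1)^i$ branches. By (a), this line
creates at most $2^{\delta n}$ branches in total. Afterwards the degrees add up
to at most $kn$, so Line~3 assigns at most $k\sqrt n$ variables. We reach
Line~4 at most $2^{\delta n+k\sqrt n}$ times, each time with a reduced formula.

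\paragraph{Line 4.}
Fix $a\in[D]$. For $b\in[B]$, let \emph{block} $b$ consist of the labels $u$
with $u_a\equiv b\pmod B$. The \emph{home} of a factor $f$ is the block
containing $v(f)$. Write $x=(x_1,\ldots,x_B)$, where $x_b$ assigns the
variables of the groups in block $b$. Each entry $s_{u,v}$ depends on a single
group, so the checksums split as
\[
 c(x)=c_1(x_1)+\cdots+c_B(x_B),\qquad c_b(x_b)\in\{0,\ldots,k2^D\}^r.
\]

Fix a tuple $\gamma=(\gamma_1,\ldots,\gamma_B)$ of vectors in this range, and
consider those $x$ with $c_b(x_b)=\gamma_b$ for all $b$. For these $x$, the
bracket of $f$ in \eqref{eq:P} equals $\sum_bF_{f,b}(x_b)$. Here $F_{f,b}$
collects the terms whose $u$ lies in block $b$, and the constant
$f_0(\gamma_1+\cdots+\gamma_B)$ is included when $b$ is the home of $f$. If $b$
is not the home of $f$, then every $u$ in block $b$ has $u_a\ne v(f)_a$, and so
$z_a$ divides $F_{f,b}$.

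Multiplying out $\prod_f\sum_bF_{f,b}$ gives one term for every map $\beta$
from factors to blocks. If $\beta$ sends more than $L$ factors away from home,
its term is divisible by $z_a^{L+1}$. For fixed $\gamma$ and $\beta$, the sum
over $x$ is a product of independent sums over the blocks. Hence
\begin{equation}\label{eq:main}
 P\equiv\sum_\gamma\ \sum_\beta\ \prod_{b=1}^B\
 \Biggl(\ \sum_{x_b:\ c_b(x_b)=\gamma_b}\ \prod_{f:\ \beta(f)=b}F_{f,b}(x_b)\Biggr)
 \pmod{z_a^{L+1}},
\end{equation}
where $\beta$ ranges over the maps sending at most $L$ factors away from home.

We evaluate \eqref{eq:main} as written. Each of the three summations has at
most $2^{\delta n}$ values to try.
\begin{itemize}
\item A block has $g^D/B$ labels and so at most
$(3k\sqrt n/B)\cdot2\sqrt n=6kn/B$ variables. By (b), there are at most
$2^{\delta n}$ assignments $x_b$.
\item By \eqref{eq:binom} and (c), the number of maps $\beta$ is at most
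\[
 \sum_{t\le L}\binom{kn}{t}B^t\le2^{(H(\eta)+\eta\log B)kn}\le2^{\delta n}.
\]
\item Lemma~\ref{lem:check} and $g^D\le3k\sqrt n$ give
$r\le54k^2e^{-\eta^2D/2}n$. By (d), the number of tuples $\gamma$ is
$(k2^D+1)^{rB}\le2^{\delta n}$.
\end{itemize}

The labels, the checksums and the functions $f_0,f_u$ are computable in
polynomial time from their definitions. The coefficients of $f_0$ and $f_u$
are polynomially bounded and have the constant common denominator
$k!\,2^T\,T!$. Every polynomial met in \eqref{eq:main} thus has coefficients
of polynomial bit length. It also has degree $O(n)$ in a constant number of
indeterminates, and hence polynomial size. So Line~4 takes
$2^{3\delta n}n^{O(1)}$ time. It needs only polynomial space, as we generate
the summands one at a time and keep running sums and products.

\paragraph{Line 5.}
By Lemma~\ref{lem:degree}, every monomial of $P$ appears, with its correct
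coefficient, in at least one of the $D$ remainders. Taking each monomial once
recovers $P$ in polynomial time. By the same lemma, the branch accepts iff it
has a solution.

\medskip
We explore the branches depth first, so the space stays polynomial. The total
time is $2^{4\delta n+k\sqrt n}n^{O(1)}=O(2^{\varepsilon n})$. This proves the
following.

\begin{theorem}\label{thm:main}
For every fixed $i\ge1$ and $\varepsilon>0$, G$i$XSAT can be decided
deterministically in $O(2^{\varepsilon n})$ time and polynomial space. The
hidden constant and the degree of the polynomial depend on $i$ and
$\varepsilon$.
\end{theorem}

Taking $\varepsilon=1/3$, for which $2^\varepsilon<1.26$, gives the three
theorems of \cite{HS21}.

\begin{corollary}
G$2$XSAT, G$3$XSAT and G$4$XSAT can be decided deterministically in polynomial
space and in time $O(1.3674^n)$, $O(1.5687^n)$ and $O(1.6545^n)$, respectively.
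\end{corollary}

\section{The Exponential Space Bounds}

The remaining bounds of \cite{HS21} also have bases above $1.26$. They follow
from the same case of Theorem~\ref{thm:main}, and the extra space is not
needed.

\begin{corollary}
G$2$XSAT, G$3$XSAT and G$4$XSAT can be decided deterministically in time
$O(1.3188^n)$, $O(1.3407^n)$ and $O(1.3536^n)$, respectively.
\end{corollary}

\section{Summary and Future Work}

One algorithm gives all six bounds of Hoi and Stephan. After elementary
preprocessing, its proof consists of a greedy labelling, one lemma on
checksums and the expansion of a product.

The simplification concerns the proof of the asymptotic bounds. Our constants,
including the degree of the space bound, are enormous, and the branching
algorithms of \cite{HS21} remain the better choice on inputs of realistic
size. It would be interesting to know whether checksums can be combined with
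branching to beat those algorithms with moderate constants.

\end{document}
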